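# The Worst-Case Bandwidth Exponent of Distributed Bayesian Filtering with Weak Binary Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract—** When $N$ robots with binary sensors track a target on $M$ cells, exchanging observations costs about $N$ bits per link per time step, and exchanging likelihoods costs about $M$. This study determines the worst-case cost in the following setting. The target is Markov with at most $e^H$ possible moves. The sensors are individually weak, have known models, and jointly supply information $I>H$ per step for telling each cell from the others. Messages can cross the network within a step, and $M$ and $N$ are polynomially related. Then
$$\min(M,N)^{\max(2-I/H,\,0)+o(1)}$$
bits per link per step suffice, on any connected network, to reproduce the centralized posterior within any fixed expected total variation error at all times after a transient. The exponent cannot be improved. For a shift-register target and almost every choice of sensing regions, on a line, a ring or a bounded-degree tree, every interactive protocol with polynomially many rounds per step and a smaller exponent loses the target, although the centralized filter keeps it.

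## I. INTRODUCTION

Distributed filtering lets a group of robots estimate the position of a target without a fusion center. In marine search, rescue and environmental monitoring, its main cost is communication. Existing strategies fall into two families.

The first family disseminates statistics. For example, Bandyopadhyay and Chung [3] fuse likelihood functions by a logarithmic opinion pool. Kayaalp et al. [4] diffuse beliefs and bound their divergence from the centralized posterior. On $M$ cells, such messages contain $M$ numbers. Hlinka et al. [5] shorten them by a basis expansion, and Üstebay et al. [6] concentrate communication on the heaviest particles.

The second family disseminates observations. Coates [7] encodes measurements adaptively. The local-exchange-of-observation (LEO) strategy [1] relays the latest observation of each of the $N$ robots; see also [2]. The authors of [1] prefer this strategy because $N$ is usually smaller than $M$. They argue consistency for a static target and suggest that a moving target is similar. Their comparison leaves open how much communication a moving target actually requires.

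Lower bounds are known for static problems. Shamir [8], Braverman et al. [9], and Dagan and Shamir [10] show that finding one weak signal among many candidates needs communication roughly proportional to their number. A tracker, however, might pay that price only once and then follow a few cells. In coding theory, the effort of a sequential decoder has a Pareto tail, and its mean diverges above the cutoff rate, which is half the capacity for very noisy channels [11]–[13]. Those results count the computations of a particular class of algorithms.

This study proposes an exchange-on-demand (EOD) strategy for the distributed Bayesian filter (DBF) and proves a matching lower bound. Put $R=\min(M,N)$. For weak sensors with known models and multi-hop communication within a step, the results are as follows.

1. If $I>(1+\rho)H$ with $0<\rho\le1$, EOD-DBF approximates the centralized posterior using $R^{1-\rho}$ bits per link per step, up to logarithmic factors. No mixing assumption on the target is needed. For $I>2H$ the bandwidth is polylogarithmic.
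2. If $H<I<2H$ and $M,N$ are polynomially related, there are time-invariant models on lines, rings and bounded-degree trees for which $R^{2-I/H-o(1)}$ bits are necessary, even with unlimited computation and memory.

Thus the cutoff rate is also a limit on communication. To our knowledge, no matching exponent was previously known for distributed filtering.

Several tools are borrowed. The potential $\Phi$ below is Gallager's function [11], the beam is the M-algorithm [14], and the scores are e-variables [15]. The noise burst in Section V follows Jacobs and Berlekamp [12]. Truncated likelihood ratios and strong data processing are used in the spirit of [9], [10], [16].

## II. PROBLEM FORMULATION

### A. Probabilistic Model of Target and Binary Sensor

The field $S$ has $M\ge2$ cells. The target $x_0,x_1,\dots$ is a Markov chain with transition matrices $\Gamma_k$. Each row has at most $b\ge2$ nonzero entries, and $H=\log b$. A *path* is a sequence of cells joined by transitions of positive probability. Logarithms are natural.

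At step $k\ge1$, each robot $i\in\{1,\dots,N\}$, $N\ge2$, observes $z_k^i\in\{0,1\}$, with detection probability $p_k^i(x_k)\in(0,1)$. The observations are independent given the trajectory. Their joint likelihood at step $k$ is $P_k(z\mid x)$. All models are known to all robots, so the robots may be heterogeneous and may follow planned routes.

For a probability vector $w$ on $S$, let $p_k^i(w)=\sum_xw_xp_k^i(x)$, and put $v_k^i=\max_w p_k^i(w)(1-p_k^i(w))$. The *contrast* and the *information* are
$$\eta=\sup_{k,i,x,x'}\big|\operatorname{logit}p_k^i(x)-\operatorname{logit}p_k^i(x')\big|,\qquad
I=\inf_{k,x}\ \min_{w:\,w_x=0}\ \sum_{i}\frac{(p_k^i(x)-p_k^i(w))^2}{2v_k^i}.\tag{1}$$
Sensors are *weak* when $\eta\to0$. Each summand in (1) is then a Kullback–Leibler divergence to leading order.

### B. Model of Communication

The robots are the nodes of a fixed connected undirected graph. A time step contains several synchronous rounds. In each round, a robot may send one bit or remain silent on each of its links. A protocol has *bandwidth* $B$ if no link ever carries more than $B$ bits in one step. Randomization is allowed.

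**Remark (1):** LEO makes one hop per step. Several hops are allowed here, since the centralized posterior depends on the current observations of distant robots. The lower bound covers one-hop protocols as a special case.

### C. Centralized and Individual PDFs

The centralized PDF is obtained from the law $\pi_0$ of $x_0$ by prediction and updating:
$$\pi_k(x)\propto(\pi_{k-1}\Gamma_k)(x)\,P_k(z_k\mid x).$$
At the end of step $k$, robot $i$ outputs an individual PDF $\hat\pi_k^i$. Its error is $\mathbb E\|\hat\pi_k^i-\pi_k\|_{\rm TV}\in[0,1]$.

## III. DISTRIBUTED BAYESIAN FILTER VIA EXCHANGE ON DEMAND

EOD normally exchanges the likelihoods of a few cells. When a test fails, it widens the search, and as a last resort it exchanges everything. Up to logarithmic factors, width $L$ fails at rate at most $L^{-\rho}$, and the cost is capped at $R$. The mean cost is therefore about $R^{1-\rho}$.

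### A. Two Properties of the Sensors

Fix $\rho\in(0,1]$ and put $\alpha=1/(1+\rho)$, so that $1-\alpha=\rho\alpha$. For a nonnegative vector $a$ on $S$, define
$$|a|=\sum_xa_x,\qquad \Phi(a)=\Big(\sum_xa_x^\alpha\Big)^{1/\alpha}.$$
The next two lemmas assume $\eta\le1$ and $J\le\alpha e^{-4\eta}I$. The index $k$ is omitted in their proofs.

**Lemma 1:** For all $a$ and $k$,
$$\sum_z\Phi\big(a\,P_k(z\mid\cdot)\big)\le e^{-\rho J}\Phi(a)+2|a|.\tag{2}$$

*Proof:* Let $w_x\propto a_x^\alpha$ be a probability vector, and put $V_i(a)=\Phi(a)\operatorname{Var}_w(p^i)/(2v^i)$.

*Step (1): one sensor.* Let $f$ be $p^i$ or $1-p^i$, and let $\bar f=\mathbb E_wf$. Then $e^{-\eta}\bar f\le f\le e^\eta\bar f$. Taylor's formula gives
$$\mathbb E_wf^\alpha\le\bar f^\alpha(1-\alpha d),\qquad d=(1-\alpha)e^{-2\eta}\frac{\operatorname{Var}_w(p^i)}{2\bar f^2}\le\eta .$$
Hence $\Phi(af)\le\Phi(a)\bar fe^{-d}\le\Phi(a)\bar f(1-e^{-\eta}d)$. Adding the two outcomes yields
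$$\sum_f\Phi(af)\le\Phi(a)-(1-\alpha)e^{-3\eta}V_i(a).\tag{3}$$
The update multiplies each $w_x$ by at most $e^\eta$, and so multiplies a variance by at most $e^\eta$. Therefore
$$\sum_fV_i(af)\le e^\eta V_i(a).\tag{4}$$

*Step (2): all variances.* Let $w^{-x}$ be $w$ conditioned on avoiding $x$. Then $p^i(x)-p^i(w)=(1-w_x)(p^i(x)-p^i(w^{-x}))$. By (1) and $1/\alpha\le2$,
$$\sum_iV_i(a)\ge I\Phi(a)\sum_xw_x(1-w_x)^2\ge I\Phi(a)\Big(1-2\sum_xw_x^{1/\alpha}\Big)=I\big(\Phi(a)-2|a|\big).\tag{5}$$

*Step (3): interpolation.* For a set $A$ of sensors, let $G(A)$ and $G_i(A)$ be the sums of $\Phi(aP(z_A\mid\cdot))$ and $V_i(aP(z_A\mid\cdot))$, respectively, over their outcomes $z_A$. Include each sensor in $A$ independently with probability $\tau$, and put $F(\tau)=\mathbb EG(A)$. Applying (3), (4) and (5) in turn gives
$$F'(\tau)=\sum_i\mathbb E\big[G(A\cup i)-G(A\setminus i)\big]\le-(1-\alpha)e^{-4\eta}\sum_i\mathbb EG_i(A)\le-\rho\alpha e^{-4\eta}I\,\big(F(\tau)-2|a|\big).$$
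Integration over $[0,1]$ proves (2). (End of proof)

**Lemma 2:** For each $k$ and $x$ there is a *score* $g_k(x)$, which is a sum of $N$ terms of size $O(1)$, the $i$-th depending only on $z_k^i$, such that
$$\mathbb E[e^{g_k(x)}\mid x_k=x']\le1\quad(x'\ne x),\qquad \mathbb E[e^{-\rho g_k(x)}\mid x_k=x]\le e^{-\rho J}.\tag{6}$$

*Proof:* Let $w$ attain the minimum for $x$ in (1), with value $I_x\ge I$. Put $t_i=(p^i(x)-p^i(w))/v^i$, so that $|t_i|\le\eta$ and $I_x=\frac12\sum_iv^it_i^2$. Minimality gives $\sum_it_i(p^i(x')-p^i(w))\le0$ for $x'\neq x$. With $\lambda=\alpha e^{-\eta}$, define
$$g(x)=\lambda\sum_it_i\big(z^i-p^i(w)\big)-\lambda^2e^\eta I_x .$$
A Bernoulli variable satisfies $\log\mathbb Ee^{t(z-p)}\le\frac12t^2e^{|t|}p(1-p)$, because tilting by $t$ changes its variance by a factor of at most $e^{|t|}$. This gives the first inequality. It also bounds the logarithm of the second expectation by
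$$-\rho I_x\big(2\lambda-(1+\rho)\lambda^2e^\eta\big)=-\rho\lambda I_x\le-\rho J.$$
(End of proof)

Through Section IV, assume that (2) and (6) hold with $J>H$. Constants depend only on $b,\rho,J$. Subadditivity and concavity of $t^\alpha$ give $\Phi(a\Gamma_k)\le b^\rho\Phi(a)$. Consequently
$$\sum_z\Phi\big((a\Gamma_k)P_k(z\mid\cdot)\big)\le\gamma\,\Phi(a)+2|a|,\qquad\gamma=e^{-\rho(J-H)}<1.\tag{7}$$

### B. Algorithm for EOD-DBF

Fix $\varepsilon\in(0,1/2)$. Divide time into blocks of length $W=\lceil C\log(MN/\varepsilon)\rceil$, with $C$ large. Block $j$ ends at step $jW$. Three operations are used.

A *network sum* adds one number from each robot along a spanning tree and broadcasts the total. Each term is first rounded down to a multiple of $\varepsilon/(12WN)$. One sum supplies a score, a log-likelihood relative to a fixed cell, or a single observation. It costs $O(\log(MN/\varepsilon))$ bits per link.

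A *beam* of width $L$ starts from a point mass at a given time and cell. At each step it predicts, updates its at most $bL$ cells by network sums, and retains the $L$ heaviest.

A path over a block is *certified* if its rounded scores total at least $(H+J)W/2$.

The algorithm is as follows, with $B_0$ and $L_0$ chosen below.

**(1) Searching Step:** At the end of block $j$, job $j$ joins a queue. Its task is to find a certified path over block $j$, called the *anchor* of that block. For $L=1,2,4,\dots$ up to $R$, it runs a beam of width $L$ from each of the $W$ points of the previous anchor to the end of block $j$. It obtains the scores of the retained cells and stops if these cells contain a certified path.

**(2) Recovery Step:** If the search fails, or there is no previous anchor, the job obtains all observations or all scores of the block, whichever is cheaper. This takes $RW$ sums. It then selects a certified path if one exists.

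**(3) Serving Step:** Jobs are served in order, at $B_0$ sums per time step.

**(4) Output Step:** At step $k$ in block $j$, run beams of width $L_0$ from all points of the anchor of block $j-2$ up to time $k$. Put $s=(j-2)W$, and consider the paths over $s+1,\dots,k$ that stay in the retained cells. Weight each by the product of its transition probabilities and likelihoods, with no prior factor for its first cell. Output the normalized law of the endpoint. If the anchor is unavailable, output the uniform PDF.

(End of EOD)

All decisions depend only on broadcast values, with fixed tie-breaking. Hence no control messages are needed, and all robots output the same PDF.

Call a block *good* if the true path is certified and every certified path meets the true path at some time in the block.

**Proposition 1:** Given the trajectory and all earlier observations, a block fails to be good with probability at most $\delta_0=\varepsilon/(MN)^2$.

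*Proof:* Apply Markov's inequality and (6). The true path is uncertified with probability at most $e^{\rho-\rho(J-H)W/2}$. A fixed path that avoids it is certified with probability at most $e^{-(H+J)W/2}$. There are at most $Me^{HW}$ paths, so a large $C$ suffices. (End of proof)

**Proposition 2:** Given the history up to time $t$, a beam of width $L$ started at $(t,x_t)$ discards the true cell within $3W$ steps with probability $O(WL^{-\rho})$.

*Proof:* Let $a_k(x)$ be the joint conditional probability of the observations $z_{t+1},\dots,z_k$, of $x_k=x$, and of no discarding of the true cell before step $k$. Discarding decreases $\Phi$. By (7), the sum of $\Phi(a_k)$ over all these observations is at most $2/(1-\gamma)$.

The computed weights are proportional to $a_k$ up to a factor $e^{\varepsilon/4}<2$. A discarded cell therefore has $a_k(x)\le2L^{-1/\alpha}\Phi(a_k)$. The discarded mass is at most
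$$\big(2L^{-1/\alpha}\Phi(a_k)\big)^{1-\alpha}\sum_xa_k(x)^\alpha\le2L^{-\rho}\Phi(a_k).$$
Sum over the observations and over $k$. (End of proof)

**Proposition 3:** There is $B_0=O(W^4R^{1-\rho}/\varepsilon)$ such that each job $j\ge R^\rho$ is finished by the end of block $j+1$ with probability at least $1-\varepsilon/8$.

*Proof:* For $j\ge2$, let $L_j$ be the least power of two for which every beam started on the true path in block $j-1$ keeps the target through block $j$. Set $L_j=\infty$ if either block is not good.

If block $j-1$ is good, its anchor exists and meets the true path. Hence job $j$ costs at most $D_j=C'W^2\min(L_j,R)$ sums, for a constant $C'$. By Propositions 1 and 2, conditionally on the history up to time $(j-2)W$,
$$\mathbb P(L_j>L)=O(W^2L^{-\rho}),\qquad 1\le L\le R .$$
Since $D_j$ is determined by time $jW$, the even and the odd subsequences of $(D_j)$ can each be coupled below an i.i.d. sequence of mean $\mu=O(W^5R^{1-\rho})$. Take $\mu\ge WR^{1-\rho}$ and $B_0=\lceil33\mu/(\varepsilon W)\rceil$.

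For nonnegative i.i.d. variables, the supremum of the running averages exceeds $\lambda$ with probability at most $\mu/\lambda$. This is Doob's inequality for reverse martingales. Apply it backward from $j$ to both subsequences, with $\lambda=16\mu/\varepsilon$. Job 1 costs $RW\le j\mu$. Thus, with probability at least $1-\varepsilon/8$, jobs $j-r+1,\dots,j$ cost at most $r(2\lambda+\mu)\le rWB_0$ for every $r\le j$. If job $j$ were late, this would fail for the jobs of its busy period. (End of proof)

## IV. PROOF OF ACCURACY AND CONSENSUS

**Theorem 1 (accuracy of EOD-DBF):** In the model of Section II, let $\rho\in(0,1]$, $\eta\le1$ and
$$e^{-4\eta}I\ge(1+\rho)H+\Delta,\qquad\Delta>0 .$$
There is $C=C(b,\rho,\Delta)$ such that, for every $\varepsilon\in(0,1/2)$ and every connected network, EOD-DBF has bandwidth
$$B\le R^{1-\rho}\big(C\log(MN)/\varepsilon\big)^C$$
and uses $O(NB)$ rounds per step. All robots output the same PDF $\hat\pi_k$, and
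$$\mathbb E\|\hat\pi_k-\pi_k\|_{\rm TV}\le\varepsilon\qquad\text{for all }k\ge CR^\rho\log(MN/\varepsilon).$$

*Proof:* Take $J=H+\alpha\Delta$ and $L_0=\lceil(C'W^2/\varepsilon)^{1/\rho}\rceil$, with $C'$ large. Each step uses $B_0+O(W^2L_0)$ sums, which gives the bounds on bits and rounds.

Let $k$ lie in block $j\ge R^\rho+2$, and let $Z$ denote all observations up to $k$. Let $A$ be the event that the required anchor is available and the true path stays in the retained cells over $s+1,\dots,k$. Propositions 1–3 give $\mathbb P(A^c)\le\varepsilon/4+\delta_0$.

Consider the path weights of the Output Step with exact likelihoods. Let $V$ be their total and $\nu$ their normalized endpoint law. Rounding changes $\nu$ by at most $\varepsilon/4$. Draw a path $\omega$ from these weights, independently of the target given $Z$.

Given $Z$ and $A$, the true path and $\omega$ are independent Markov chains with the same transition kernels, because their weights differ only in the factor for the first cell. Coupling them from their first meeting gives
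$$\mathbb E\|\nu-\pi_k\|_{\rm TV}\le\mathbb P(A^c)+\mathbb P(A,\ \text{they never meet}).$$
If block $j-1$ is good and they never meet, then $\omega$ is uncertified on that block.

Let $U$ be the total weight of all paths over $s+1,\dots,k$, retained or not, that are uncertified on block $j-1$. Let $p$ be the probability of $z_{s+1},\dots,z_k$ given the earlier observations. The omitted prior factor is at most one, so $\mathbb P(A\mid Z)\le V/p$. Therefore
$$\mathbb P(A,\ \omega\text{ uncertified})\le\mathbb E\Big[\frac Vp\cdot\frac UV\Big]=\sum_{z_{s+1},\dots,z_k}U\le M\delta_0 .$$
The last inequality applies Proposition 1 to each of the $M$ starting cells. The total error is at most $\varepsilon/2+(M+2)\delta_0\le\varepsilon$. (End of proof)

**Corollary 1 (the centralized filter keeps the target):** Under the same assumptions, $\mathbb P(\pi_k(x_k)\le u)\le Cu^{1-\alpha}$ for all $u>0$ and $k\ge C\log M$.

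*Proof:* By (7), $\mathbb E\Phi(\pi_k)\le\gamma^kM^\rho+2/(1-\gamma)$. The probability in question is at most $u^{1-\alpha}\mathbb E\sum_x\pi_k(x)^\alpha\le u^{1-\alpha}\mathbb E\Phi(\pi_k)$. (End of proof)

The contrast assumption can be dropped at the price of a different information measure. Write $\operatorname{BC}(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)}$.

**Corollary 2 (strong sensors):** Suppose that all detection probabilities lie in $[e^{-MN},1-e^{-MN}]$, and that
$$-\sum_i\log\operatorname{BC}\big(p_k^i(x),p_k^i(w)\big)\ge H+\Delta$$
for all $k$, $x$ and $w$ with $w_x=0$. Then Theorem 1 holds with $\rho=1$ for suitable scores, so the bandwidth is polylogarithmic.

*Proof:* Take $J=H+\Delta$. Expanding the square in $\Phi$ proves (2). For the minimizing $w$, let
$$\ell_i=\frac{\sqrt{P^i(z^i\mid x)/P^i(z^i\mid w)}}{\operatorname{BC}(p^i(x),p^i(w))},$$
where $P^i(\cdot\mid w)$ is Bernoulli with parameter $p^i(w)$. Minimality gives $\sum_i(\mathbb E[\ell_i\mid x']-1)\le0$ for $x'\ne x$, so $\prod_i\mathbb E[\ell_i\mid x']\le1$. Also $\mathbb E[1/\ell_i\mid x]=\operatorname{BC}(p^i(x),p^i(w))^2$. Thus $\sum_i\log\ell_i$ satisfies (6). All summands have size $O(MN)$, so the cost of a network sum is unchanged. (End of proof)

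## V. PROOF OF OPTIMALITY

### A. A Model That Requires the Full Bandwidth

Let $M=b^m$, and identify cells with strings of $m$ digits in base $b$. The initial cell is uniform. At each step the oldest digit is deleted and an independent uniform digit is appended. This is a discretized baker's map, a basic model of stirring by a current.

Fix $I_0>0$ and put $\theta=\sqrt{2I_0/N}$. Draw independent uniform signs $c_i(x)$ once, make them public, and set
$$p^i(x)=\tfrac12\big(1+\theta c_i(x)\big).$$
Each robot thus responds slightly more often on its own half of the field. Write $y=2z-1$ for the observations. Limits are taken as $N\to\infty$, with $N^{1/c}\le M\le N^c$ for an arbitrary fixed $c$.

By Hoeffding's inequality, with probability tending to one,
$$|\langle c(x),c(x')\rangle|\le N^{2/3}\qquad\text{for all }x\ne x'.\tag{8}$$
The distance from $c(x)$ to the convex hull of the other sign vectors is then $(1+o(1))\sqrt N$. Projection onto $c(x)$ gives the lower bound, and their average gives the upper bound. Hence $I\to I_0$ and $\eta\to0$.

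**Theorem 2 (loss of the target):** In this model, let $H<I_0<2H$ and $0<\varepsilon<2-I_0/H$. Let the network be a line, a ring or a bounded-degree tree, fixed before the signs are drawn. With probability tending to one over the signs, every protocol with at most $N^c$ rounds per step and bandwidth
$$B\le R^{\,2-I_0/H-\varepsilon}$$
satisfies
$$\mathbb P\big(\hat\pi_k^i(x_k)\ge R^{-\varepsilon/10}\big)=o(1),$$
uniformly in the protocol, the robot $i$ and the time $k$. Moreover, $\mathbb E\|\hat\pi_k^i-\pi_k\|_{\rm TV}=1-o(1)$ for $k\ge C\log M$.

The proof shows that noise hides the target about once every $R^\rho$ steps, and that finding it again takes about $R$ bits. In this section put
$$\rho=I_0/H-1,\qquad\alpha=H/I_0,\qquad\delta=\varepsilon/10,$$
$$L=\lfloor R^{1-4\delta}\rfloor,\qquad h=\Big\lceil\frac{\log R}{(1-\alpha)H}\Big\rceil,\qquad T=h\lceil R^{\rho+2\delta}\rceil .$$
For large $N$ we have $T\le R$.

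Partition the robots into $K\le R^\delta$ groups, each of size $\Theta(NR^{-\delta})$, with at most $K$ links between groups. In a tree, repeatedly remove a minimal rooted subtree with at least $NR^{-\delta}$ nodes, and attach the final remainder to the last group. In a ring, first cut one link.

An $L\times n$ matrix of independent uniform signs has norm at most $C(\sqrt L+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ [17, Thm. 4.4.5]. Take $t^2=2L\log M$ and a union bound over groups and sets of $L$ cells. With probability tending to one, every group of $n$ robots satisfies
$$\Big\|\frac1n\sum_x\mu(x)c(x)c(x)^{\top}\Big\|=O\Big(\frac1L+\frac{\log M}n\Big)=O(1/L)\tag{9}$$
for all probability vectors $\mu\le1/L$, where $c(x)$ is restricted to the group. Indeed, every such $\mu$ is a mixture of uniform laws on $L$ cells. Fix signs satisfying (8) and (9).

### B. A Short Fade Hides the Target

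**Lemma 3:** Suppose $x_0$ is known, and $\theta$ is replaced by $\alpha\theta$ during steps $1,\dots,h$. The posterior $\nu$ of $x_h$ in this faded model satisfies $\nu(x_h)\le R^{-1+3\delta}$ with probability $1-o(1)$.

*Proof:* Put $\Lambda_k(x)=\prod_i(1+\alpha\theta c_i(x)y_k^i)$. For a path $\omega$ from $x_0$, put $\Lambda(\omega)=\prod_k\Lambda_k(\omega_k)$. Writing $\mathbf x$ for the true path,
$$\nu(x_h)=\frac{b^{-h}\Lambda(\mathbf x)\,U}{Z},\qquad Z=b^{-h}\sum_\omega\Lambda(\omega),\qquad U=\sum_{\omega_h=x_h}\frac{\Lambda(\omega)}{\Lambda(\mathbf x)}.$$
Since $Z$ is the density of the observations relative to the uniform law, $\mathbb P(Z<R^{-\delta})\le R^{-\delta}$.

The variables $\log\Lambda_k(x_k)$ are i.i.d., with mean $\alpha^2I_0+o(1)=\alpha H+o(1)$ and bounded variance. By Kolmogorov's maximal inequality, with probability $1-o(1)$ their sum over every interval is $\alpha H$ times its length, up to $o(h)$. On this event, $b^{-h}\Lambda(\mathbf x)=R^{-1+o(1)}$.

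It remains to bound $U$. Let $D\ne\emptyset$ be the set of times at which a path with the same endpoint differs from $\mathbf x$. A differing digit persists for $m$ steps, so $D$ consists of at most $h/m=O(1)$ intervals. There are $h^{O(1)}$ such sets. At most $b^{|D|-m+1}$ paths have a given $D$, since the appended digits agree outside $D$ and at its last $m-1$ times.

For each such path, (8) gives
$$\mathbb E\Big[\prod_{k\in D}\Lambda_k(\omega_k)\,\Big|\,\mathbf x\Big]\le e^{h\theta^2N^{2/3}}=1+o(1).$$
Thus the expectation of $U$, restricted to the preceding event, is at most
$$1+e^{o(h)}\sum_Db^{|D|-m+1}e^{-\alpha H|D|}\le1+e^{o(h)}R/M=R^{o(1)}.$$
Markov's inequality gives $U\le R^\delta$ with probability $1-o(1)$. (End of proof)

### C. A Hidden Target Cannot Be Found Again

In this subsection, $x_0$ has any law with all masses at most $1/L$, and at most $T$ steps are considered. The dynamics are doubly stochastic, so the law of each $x_k$ obeys the same bound.

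The main difficulty is that successive positions are strongly dependent. We remove it by representing each group as seeing the target only at rare times.

For a group of $n$ robots, let $P_0$ be uniform on $\{\pm1\}^n$ and put $u_x=\langle c(x),y\rangle/\sqrt n$. Given the cell $x$, the observation density relative to $P_0$ is proportional to $e^{\sigma u_x}$, where $\sigma=\sqrt n\operatorname{artanh}\theta=O(R^{-\delta/2})$.

Choose a smooth $\psi$ with $\psi(u)=u$ for $|u|\le\log N$, with $|\psi|\le2\log N$, and with $|\psi'|,|\psi''|\le1$. Replace the density by
$$\frac{e^{\sigma\psi(u_x)}}{\mathbb E_0e^{\sigma\psi(u_x)}}=1+q\,\varphi(u_x),\qquad q=10\sigma\log N.\tag{10}$$
The normalizer does not depend on $x$. The old and new laws agree conditionally on $|u_x|\le\log N$, and both give the complement probability $e^{-\Omega(\log^2N)}$. Replacing all $KT$ observations therefore costs $o(1)$ in total variation. For large $N$,
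$$\mathbb E_0\varphi(u_x)=0,\qquad|\varphi|\le\tfrac12,\qquad|\varphi'|,|\varphi''|\le1 .$$

By (10), the group is independently *live* with probability $q$ at each step. When live, it samples from the density $1+\varphi(u_{x_k})$. Otherwise it samples from $P_0$.

A *cluster* is a maximal run of the group's live times with consecutive gaps less than $m$. Put $s=\lceil5/\delta\rceil$. The probability that any group has a cluster of more than $s$ times is at most $KT(m\max q)^s=o(1)$. Condition on all live times, and assume that no such cluster occurs. Different clusters of one group involve disjoint digits of the trajectory, and only the first can involve $x_0$. They are therefore independent.

For $f\ge0$, write $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$.

**Lemma 4:** In this conditioned model, every nonnegative function $f$ of all observations of one group satisfies
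$$\operatorname{Ent}\mathbb E[f\mid\mathbf x]\le\kappa\operatorname{Ent}f,\qquad\kappa=O(1/L),$$
where $\mathbf x$ is the whole trajectory.

*Proof:* *Step (1): one time.* Let $\mu\le1/L$ be a probability vector, let $\sum_x\mu(x)a_x^2=1$, and put $F=\sum_x\mu(x)a_x\varphi(u_x)$. If $y^{(i)}$ is $y$ with coordinate $i$ reversed, then
$$F(y)-F(y^{(i)})=\frac{2y_i}{\sqrt n}\sum_x\mu(x)a_x\varphi'(u_x)c_i(x)+e_i,\qquad|e_i|\le\frac2n .$$
By (9), these differences have sum of squares at most $\kappa_0=O(1/L)$ at every $y$. The logarithmic Sobolev inequality on the cube implies that any mean-zero function with this property satisfies $\log\mathbb E_0e^{tF}\le\kappa_0t^2/4$ [18, Sec. 5.2].

For a density $f$, the variational formula for entropy gives $t\,\mathbb E_0fF\le\operatorname{Ent}_0f+\kappa_0t^2/4$. Optimizing over $t$ and $a$ yields
$$\sum_x\mu(x)\big(\mathbb E_0f\varphi(u_x)\big)^2\le\kappa_0\operatorname{Ent}_0f.\tag{11}$$

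*Step (2): one cluster.* Let $w=(w_1,\dots,w_r)$, with $r\le s$, be its positions. Its observation law $P_w$ has density $\prod_l(1+\varphi_l)$ relative to the uniform law, again denoted $P_0$. Here $\varphi_l=\varphi(u_{w_l}(y_l))$. Normalize $\mathbb E_0f=1$, and write $\mathbb E_f$ for expectation under $fP_0$. Telescoping the product gives
$$|P_wf-1|\le(3/2)^s\sum_l\mathbb E_f\Big|\mathbb E_f[\varphi_l\mid y_1,\dots,y_{l-1}]\Big|.$$
Square, average over $w$, and apply (11) to each conditional density of $y_l$. Only the marginal laws of the $w_l$ are needed. The chain rule for entropy gives
$$\operatorname{Var}_w(P_wf)\le s(9/4)^s\kappa_0\operatorname{Ent}_0f .$$
The marginal $\bar P=\mathbb E_wP_w$ is at least $2^{-s}P_0$. Hence $\bar Pf\ge2^{-s}$ and $\operatorname{Ent}_0f\le2^s\operatorname{Ent}_{\bar P}f$. The latter is the Holley–Stroock comparison: the integrand in $\operatorname{Ent}f=\inf_{t>0}\mathbb E[f\log(f/t)-f+t]$ is nonnegative. Since $\operatorname{Ent}g\le\operatorname{Var}g/\mathbb Eg$, the claim holds for one cluster with $\kappa=s9^s\kappa_0$.

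*Step (3): all clusters.* The constant is preserved under independent products [16]. For two independent pairs $(X_1,Y_1)$ and $(X_2,Y_2)$,
$$\begin{aligned}\operatorname{Ent}\mathbb E[f\mid X_1,X_2]&=\operatorname{Ent}\mathbb E[f\mid X_1]+\mathbb E\operatorname{Ent}_{X_2}\mathbb E[f\mid X_1,X_2]\\&\le\kappa\operatorname{Ent}\mathbb E[f\mid Y_1]+\kappa\,\mathbb E\operatorname{Ent}_{Y_2}\mathbb E[f\mid X_1,Y_2]\le\kappa\operatorname{Ent}f .\end{aligned}$$
The last step uses convexity of $\operatorname{Ent}$. Apply this inductively to the clusters. The observations at non-live times form one more pair, with constant $X$. (End of proof)

**Proposition 4:** Suppose the law of $x_0$ is at most $1/L$, and the robots start with arbitrary fixed memories. Under a protocol as in Theorem 2, any list of at most $R^\delta$ cells produced by a given robot at a given time $k\le T$ contains $x_k$ with probability $o(1)$.

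*Proof:* Fix the random coins and pass to the conditioned model above. Let $\Pi$ record the list and all bits sent between groups, with their times and directions. The logarithm of the number of possible records is at most
$$\ell=O\big(KTB\log N+R^\delta\log M\big)\le R^{1-7\delta+o(1)}.$$
A group's behavior is determined by its observations and incoming messages. So the observations producing a given record form a product set $A_1\times\dots\times A_K$.

Let $Q$ be the law under which the trajectory and the data of the $K$ groups are all independent, with their true marginals. Under the true law $P$, the groups are independent given $\mathbf x$. The density of $(\mathbf x,\Pi)$ relative to $Q$ is therefore
$$\prod_gr_g,\qquad r_g=\frac{P(A_g\mid\mathbf x)}{P(A_g)}.$$
Apply Lemma 4 to $f=\mathbf 1_{A_g}/P(A_g)$, and then Pinsker's inequality:
$$\mathbb E_{\mathbf x}(1-r_g)_+\le\sqrt{\kappa\log(1/P(A_g))}.$$
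Moreover, $\sum_g\mathbb E_Q\log(1/P(A_g))$ is the entropy of $\Pi$ under $Q$, which is at most $\ell$. By Cauchy–Schwarz,
$$\|P_{\mathbf x,\Pi}-Q_{\mathbf x,\Pi}\|_{\rm TV}=\mathbb E_Q\Big(1-\prod_gr_g\Big)_+\le\sum_g\mathbb E_Q(1-r_g)_+\le\sqrt{K\kappa\ell}\le R^{-\delta+o(1)}.$$
Under $Q$, the list is independent of $x_k$ and contains it with probability at most $R^\delta/L=o(1)$. (End of proof)

### D. Proof of Theorem 2

Consider the list $\{x:\hat\pi_k^i(x)\ge R^{-\delta}\}$. For $k\le T$, Proposition 4 applies directly. For $k>T$, divide the last $T$ steps into $\lceil R^{\rho+2\delta}\rceil$ intervals of length $h$.

The noise variables $c_i(x_t)y_t^i$ are i.i.d. signs with mean $\theta$, independent of the trajectory. Let $P_\theta$ be their law on one interval, and let $P_{\alpha\theta}$ be the faded law. Under $P_{\alpha\theta}$, the variable $\log(dP_{\alpha\theta}/dP_\theta)$ has variance $O(h)$ and mean
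$$(1+o(1))\,h(1-\alpha)^2I_0=(\rho+o(1))\log R .$$
So the event $E$ that it is at most $(\rho+\delta)\log R$ has $P_{\alpha\theta}$-probability $1-o(1)$. It follows that
$$P_\theta=q_0\,P_{\alpha\theta}(\cdot\mid E)+(1-q_0)P',\qquad q_0=R^{-\rho-\delta}P_{\alpha\theta}(E),$$
for some probability law $P'$.

Generate the noise of each interval from this mixture. With probability $1-o(1)$, some interval uses the first component. Condition on the first such interval. The later noise keeps its original law. Replacing $P_{\alpha\theta}(\cdot\mid E)$ by $P_{\alpha\theta}$ on that interval costs $o(1)$.

Now condition on the position at its start and on all observations up to its end. This fixes the robots' memories once their coins are fixed. By Lemma 3, the posterior of the position at its end gives mass $1-o(1)$, in probability, to cells of mass at most $R^{-1+3\delta}$. Restricting to these cells costs $o(1)$ and leaves a law bounded by $1/L$. Proposition 4 now proves the first assertion.

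Finally,
$$1-\mathbb E\|\hat\pi_k^i-\pi_k\|_{\rm TV}=\mathbb E\min\Big(1,\frac{\hat\pi_k^i(x_k)}{\pi_k(x_k)}\Big).$$
The numerator tends to zero in probability. By Corollary 1, applied with any exponent smaller than $I_0/H-1$, the denominator is bounded away from zero in probability. (End of proof)

**Corollary 3:** For the model and networks of Theorem 2, with any $I_0>H$, consider the exponents $e\ge0$ for which bandwidth $R^e$ and polynomially many rounds achieve a fixed error in $(0,1)$ at all large times, for typical signs and large $N$. Their infimum is $\max(2-I_0/H,0)$.

*Proof:* Apply Theorem 1 with any $\rho\le1$ smaller than $I_0/H-1$, and apply Theorem 2. (End of proof)

**Remark (2):** For example, if $M=N$ and $I_0=1.5H$, the required bandwidth is $N^{1/2+o(1)}$. Disseminating all observations or all statistics costs at least order $N$.

**Remark (3):** If $I_0<H$, even the centralized filter loses this target. Reveal $x_{k-m}$, so that $x_k$ determines the intervening path. The calculation in Lemma 3, without fading and with $U=1$, bounds the posterior mass of the true cell by $M^{-(1-I_0/H)+o(1)}$ in probability. Hence a finite field and a known motion model, the conditions suggested in [1], do not ensure consistency for a moving target.

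## VI. CONCLUSION

For weak binary sensors with known models, fast multi-hop communication and polynomially related $M$ and $N$, the worst-case bandwidth exponent of real-time Bayesian filtering is $\max(2-I/H,0)$ when $I>H$. EOD-DBF attains it by exchanging a few statistics routinely and everything rarely. In the worst case, a network needs twice the sensing information of a fusion center before subpolynomial bandwidth suffices.

The lower bound concerns a specific family of models on lines, rings and bounded-degree trees. Other motions or better connected networks may need less. The exponents for planar grids and for estimates reported after a long delay remain open.

## REFERENCES

[1] "Distributed Bayesian filter in multi-robot network by using local-exchange-of-observation strategy," manuscript.

[2] C. Liu, S. E. Li, and J. K. Hedrick, "Measurement dissemination-based distributed Bayesian filter using the latest-in-and-full-out exchange protocol for networked unmanned vehicles," *IEEE Trans. Ind. Electron.*, 2017.

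[3] S. Bandyopadhyay and S.-J. Chung, "Distributed Bayesian filtering using logarithmic opinion pool for dynamic sensor networks," arXiv:1712.04062.

[4] M. Kayaalp, V. Bordignon, S. Vlaski, V. Matta, and A. H. Sayed, "Distributed Bayesian learning of dynamic states," arXiv:2212.02565.

[5] O. Hlinka, O. Slučiak, F. Hlawatsch, P. M. Djurić, and M. Rupp, "Likelihood consensus and its application to distributed particle filtering," *IEEE Trans. Signal Process.*, 2012.

[6] D. Üstebay, M. Coates, and M. Rabbat, "Distributed auxiliary particle filters using selective gossip," in *Proc. ICASSP*, 2011.

[7] M. Coates, "Distributed particle filters for sensor networks," in *Proc. IPSN*, 2004.

[8] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NIPS*, 2014.

[9] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

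[10] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *Proc. COLT*, 2018.

[11] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[12] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, 1967.

[13] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, 1996.

[14] J. B. Anderson and S. Mohan, "Sequential coding algorithms: A survey and cost analysis," *IEEE Trans. Commun.*, 1984.

[15] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. R. Stat. Soc. B*, 2024.

[16] M. Raginsky, "Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels," *IEEE Trans. Inf. Theory*, 2016.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

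[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
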